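\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newcommand{\KL}{\mathsf{KL}}
\newcommand{\wass}{\mathsf{W}}
\newcommand{\WADD}{\mathsf{WADD}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator*{\esssup}{ess\,sup}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\begin{document}
\title{The Price of Binning in Wasserstein Robust Quickest Change Detection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how much is lost when a change detector that must be robust over two Wasserstein balls sees each observation only through one of $L$ bins. The classical $L^{-2}$ law of quantized detection does not apply. For balls centered at two disjoint training samples, the information loss is never zero and decays exponentially in $L$. Under strict complementarity we find the exact exponent. For balls centered at positive continuous densities, the loss is asymptotic to $C/L$ in every dimension, where $C>0$ is determined by the surface areas of the level sets of the least favorable likelihood ratio. Both converses hold for all measurable partitions. Randomized bins lose only $O(L^{-2})$, and with $n$ training samples, $n$ randomized bins lose nothing.
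\end{abstract}

\section{Introduction}

A quickest change detector watches a data stream and should raise an alarm soon after its distribution changes, but rarely before. When both distributions are known, the cumulative sum (CUSUM) test is asymptotically optimal, and its delay is inversely proportional to their Kullback-Leibler (KL) divergence \cite{lorden}. When they are only known to lie in two ambiguity sets, a pair of {\it least favorable distributions} (LFDs) takes their place \cite{uvm,molloy}.

Xie \cite{xie} took the ambiguity sets to be Wasserstein balls around training data and showed that the LFDs can be found on the training points. Their likelihood ratio is then undefined at a new observation. One remedy proposed in \cite{xie} is to cut the sample space into $L$ bins, and the loss caused by such remedies is mentioned there as a topic for further study. We ask: {\it what is the smallest worst-case delay that any $L$ bins can guarantee over the original balls?}

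For a known pair of distributions the answer is classical. Deterministic likelihood ratio quantizers are optimal \cite{tsitsiklis}, and fine scalar quantization loses an amount of divergence of order $L^{-2}$ \cite{poor,gupta}. In \cite{vbp}, robust quantization for jointly stochastically bounded sets is reduced to the same problem for the LFDs. In \cite{lau}, bins are used to handle an unknown post-change law. For Wasserstein sets, optimal statistics away from the training points are described in \cite{xgx} for the error probability and in \cite{xlv} for a known pre-change law, with no limit on the number of values they take. In \cite{sun}, kernel ambiguity sets are discretized at a rate that depends on the dimension, but this restricts the distributions rather than the detector. We know of no analysis of the binning loss under Wasserstein ambiguity.

Our contribution is to find this loss asymptotically, with matching constructions and converses. The new effect is that mass near the boundary of a bin can cross it at almost no transport cost, so the loss cannot be found by quantizing the LFDs. For fixed training samples, finitely many bins quantize the LFDs perfectly, yet every finite partition loses information. When the nominal distributions have densities, the loss is of order $1/L$ and is governed by a weighted perimeter. Perimeters are known to arise for a related reason in adversarial classification \cite{bungert}.

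Section \ref{sec:setup} formulates the problem. Section \ref{sec:main} states the results, and Section \ref{sec:example} evaluates them in an example. Section \ref{sec:conc} lists what remains open. The longer proofs are collected in the Appendix.

\section{Problem Setup}\label{sec:setup}

The observations are independent, with law $\mu$ before an unknown time $\tau$ and law $\nu$ from then on. They take values in a compact convex set $\cX\subset\R^d$ with nonempty interior and diameter $D$. We write $\mu f=\int f\,d\mu$ and $\osc f=\max f-\min f$.

\subsection{Uncertainty Model}

Let $\wass$ be the Wasserstein distance of order one for the Euclidean metric. Given nominal distributions $\mu_0,\nu_0$ on $\cX$, set
\begin{align*}
\cP_{\mu_0}&=\{\mu:\wass(\mu,\mu_0)\le r_1\},\\
\cP_{\nu_0}&=\{\nu:\wass(\nu,\nu_0)\le r_2\}.
\end{align*}
Extrema over $\mu$ and $\nu$ are taken over these sets. We assume throughout that $r_1,r_2>0$ and that the balls are disjoint:
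\[
\Delta:=\wass(\mu_0,\nu_0)-r_1-r_2>0.
\]

\subsection{Performance Criteria}

A stopping time $T$ is feasible if its mean in the absence of a change is at least $\gamma$ for every $\mu\in\cP_{\mu_0}$. Its delay is measured by Lorden's criterion
\[
\WADD^{\mu,\nu}(T)=\sup_{\tau\ge1}\esssup\E^{\mu,\nu}_\tau[(T-\tau)^+\mid\mathcal F_{\tau-1}],
\]
where $\mathcal F_t$ is generated by the first $t$ observations. The {\it minimax delay} is the infimum of $\sup_{\mu,\nu}\WADD^{\mu,\nu}(T)$ over feasible $T$.

\subsection{Binned Detection}

\begin{definition}[Binned information]
A binning is a Borel map $B:\cX\to\{1,\dots,L\}$. With $\mu^B$ the law of the label under $\mu$, let
\begin{gather*}
I=\min_{\mu,\nu}\KL(\nu\|\mu),\qquad I(B)=\inf_{\mu,\nu}\KL(\nu^B\|\mu^B),\\
I_L=\sup_B I(B).
\end{gather*}
Define $I_L^{\rm rnd}$ in the same way, allowing each label to be drawn independently from a distribution that depends on the observation.
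\end{definition}

As $\gamma\to\infty$, the minimax delay is asymptotic to $\log\gamma/I$. If only the labels are seen and $I(B)>0$, it is asymptotic to $\log\gamma/I(B)$. The standard argument is recalled in the proof of Lemma \ref{lem:dual}. The price of using $L$ bins is therefore the delay factor $I/I_L$, and we study $I-I_L$.

\begin{remark}
For compactly supported nominal distributions, in particular empirical ones, the sample space $\R^d$ gives the same $I$ and $I_L$ as any such $\cX$ containing the supports. Indeed, the projection onto $\cX$ is $1$-Lipschitz and fixes $\mu_0$ and $\nu_0$.
\end{remark}

\section{Optimal Binning and Its Loss}\label{sec:main}

We first turn the search over partitions into a problem about points on the real line. We then solve it for empirical and for continuous nominal distributions.

\subsection{Least Favorable Distributions}

\begin{definition}[Certificate]
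A certificate is a tuple $(f,g,\lambda_1,\lambda_2)$ in which $g$ is $\lambda_1$-Lipschitz, $f$ is $\lambda_2$-Lipschitz, and $e^f\le g$ on $\cX$. Its value is
\[
V=1+\nu_0f-\mu_0g-\lambda_1r_1-\lambda_2r_2.
\]
A set $A\subset\R$, whose points we call levels, pierces the certificate if it meets $[f(x),\log g(x)]$ for every $x\in\cX$.
\end{definition}

Such intervals of admissible values also appear in \cite[Theorem 1]{xgx}. The next lemma is a consequence of standard duality.

\begin{lemma}[Duality]\label{lem:dual}
$I$ is the maximum value of a certificate, and $I_L$ is the supremum of the values of certificates pierced by at most $L$ levels. The certificates with $V\ge0$ form a compact set under uniform convergence, and their slopes $\lambda_1,\lambda_2$ are bounded in terms of $r_1,r_2,D$ alone.
\end{lemma}

In particular, lowering an optimal $f$ by $(\osc f)/L$ shows that $I-I_L\le(\osc f)/L$.

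Fix LFDs $(\tilde\mu,\tilde\nu)$ attaining $I$, and optimal couplings $\pi_1$ of $(\mu_0,\tilde\mu)$ and $\pi_2$ of $(\nu_0,\tilde\nu)$. A pair $(x,z)\in\supp\pi_k$ with $x\ne z$ is called a {\it $k$-arc} from $x$ to $z$. For an optimal certificate, define the {\it pivot} $v_*=\log(\lambda_1/\lambda_2)$ and the sets
\begin{gather*}
K=\{e^f=g\},\\
K_-=K\cap\{f<v_*\},\qquad K_+=K\cap\{f>v_*\}.
\end{gather*}

\begin{lemma}[Pivot]\label{lem:pivot}
Every optimal certificate has $\lambda_1,\lambda_2>0$, $\tilde\nu=e^f\tilde\mu$ and $\supp\tilde\mu\subset K$. For $z\in K$ and $x\ne z$,
\begin{align}
g(z)-g(x)=\lambda_1|x-z|&\ \Longrightarrow\ z\in K_+,\label{eq:up}\\
f(x)-f(z)=\lambda_2|x-z|&\ \Longrightarrow\ z\in K_-.\label{eq:down}
\end{align}
Arcs of both kinds exist. Every $1$-arc satisfies the equality in \eqref{eq:up}, and every $2$-arc satisfies the equality in \eqref{eq:down}.
\end{lemma}

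Thus pre-change mass is moved only to points above the pivot, and post-change mass only to points below it.

\subsection{Fixed Training Samples}\label{sec:emp}

Let $\mu_0,\nu_0$ be the empirical distributions of $x_1,\dots,x_{n_1}$ and $y_1,\dots,y_{n_2}$, where $x_i\ne y_j$ for all $i,j$. Put $n=n_1+n_2$.

Each $z\in\supp\tilde\mu$ is coupled to some $x_i$ by $\pi_1$ and to some $y_j$ by $\pi_2$. It cannot equal both, and by Lemma \ref{lem:pivot} it cannot differ from both. So either $z=x_i\in K_-$ and a $2$-arc ends at $z$, or $z=y_j\in K_+$ and a $1$-arc ends at $z$. This recovers the support property of \cite[Theorem 1]{xie}.

Let $\cV$ be the set of distinct values of $\log(d\tilde\nu/d\tilde\mu)$ on this support. Define $\kappa\in(0,\infty)$ by
\begin{equation}\label{eq:kappa}
\frac1\kappa=\min_{v_*}\sum_{v\in\cV}\frac1{|v-v_*|},
\end{equation}
where the minimum is over the pivots of optimal certificates. We say that {\it strict complementarity} holds if some optimal certificate has $e^f<g$ at every training point outside $\supp\tilde\mu$.

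\begin{theorem}[Exponential law]\label{thm:emp}
For these nominal distributions, $I_L<I$ for every $L$, and there is $\kappa'>0$ such that
\[
e^{-(\kappa+o(1))L}\le I-I_L\le e^{-(\kappa'+o(1))L}
\]
as $L\to\infty$. Under strict complementarity one can take $\kappa'=\kappa$.
\end{theorem}

The proof, given in the Appendix, shows that the levels must approach each $v\in\cV$ geometrically, from the side of the pivot, with ratio at most about $e^{|v-v_*|}$.

\begin{remark}
Strict complementarity is automatic if $n_kr_k<\min_{i,j}|x_i-y_j|$ for $k=1,2$, since no training point can then be emptied. Note also that $\kappa\le(\max\cV-\min\cV)/|\cV|$. The decay is therefore slow when the likelihood ratio takes many values.
\end{remark}

\subsection{Large Training Samples}

Now let $\mu_0,\nu_0$ have positive continuous densities $p_1,p_2$ on $\cX$. Fix an optimal certificate. Let $U_\pm$ be the interior of $K_\pm$ in $\R^d$, and let $U=U_-\cup U_+$.

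\begin{lemma}[LFD densities]\label{lem:dens}
The sets $K_\pm\setminus U_\pm$ are Lebesgue null. On $U$, the measure $\tilde\nu$ has the continuous density
\[
\tilde p=e^fp_1\ \text{on }U_-,\qquad \tilde p=p_2\ \text{on }U_+.
\]
All optimal certificates have the same slopes and agree on $U$. Moreover, $\int_U|\nabla f|\,dx>0$.
\end{lemma}

With $\mathcal H^{d-1}$ denoting surface measure (counting measure if $d=1$), set
\begin{align*}
P(v)&=\int_{U\cap\{f=v\}}\tilde p\,d\mathcal H^{d-1},\\
w(v)&=\frac12\Big(\frac{e^v}{\lambda_1}+\frac1{\lambda_2}\Big)P(v).
\end{align*}
By the coarea formula, $w$ is integrable with positive integral. It vanishes outside the range of $f$.

\begin{theorem}[Perimeter law]\label{thm:cont}
For these nominal distributions,
\[
\lim_{L\to\infty}L\,(I-I_L)=C:=\Big(\int_\R\sqrt{w(v)}\,dv\Big)^2\in(0,\infty).
\]
\end{theorem}

The proof is in the Appendix and assumes no regularity of the LFDs. The constant is approached by placing levels with density nearly proportional to $\sqrt w$ and rounding the log-likelihood ratio toward the pivot. The same law holds for large training samples.

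\begin{corollary}\label{cor}
Keep the radii fixed and center the balls at the empirical distributions of i.i.d.\ samples from $p_1$ and $p_2$. Let $m=\min(n_1,n_2)$ and $L$ tend to infinity, with $L=o(m^{1/d})$ if $d\ge3$ and $L=o(\sqrt m/\log m)$ if $d\le2$. Then $L(I-I_L)\to C$ in probability.
\end{corollary}
\begin{proof}
The certificate $(0,1,0,0)$ has value zero and is pierced by one level. So only certificates with $V\ge0$ matter, and their slopes are uniformly bounded. Hence $I$ and $I_L$ are Lipschitz in $(\mu_0,\nu_0)$ with respect to $\wass$, uniformly in $L$. By \cite[Theorem 1]{fournier}, the expected sampling error in $\wass$ is $O(m^{-1/d})$ for $d\ge3$ and $O(m^{-1/2}\log m)$ for $d\le2$. This is $o(1/L)$, so Theorem \ref{thm:cont} applies.
\end{proof}

\subsection{Coarse and Randomized Bins}

The next result says how many bins keep the change detectable, and that the effects above are due to sharp bin boundaries.

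\begin{theorem}[Detectability and dithering]\label{thm:rnd}
For arbitrary nominal distributions, $I_L>0$ whenever $L>D/\Delta$, and always $I_2^{\rm rnd}>0$. For $L\ge2$ and any optimal certificate,
\[
I-I_L^{\rm rnd}\le\frac{(\osc f)^2}{8(L-1)^2}.
\]
In the setting of Section \ref{sec:emp}, $I_n^{\rm rnd}=I$.
\end{theorem}

\section{Numerical Example}\label{sec:example}

The smallest instance can be evaluated by hand. Let $\cX=[0,1]$, $\mu_0=\delta_0$, $\nu_0=\delta_1$ and $r_1=r_2=r<1/2$. Put $a=\log((1-r)/r)$. The functions
\[
f(x)=a(2x-1),\qquad g(x)=e^{-a}+2x\sinh a
\]
give a certificate of value $(1-2r)a$. This equals the KL divergence between the Bernoulli laws with means $1-r$ and $r$, which are therefore LFDs. Their arcs force the slopes, so $v_*=\log(a^{-1}\sinh a)$. Both training points carry mass and $\cV=\{\pm a\}$, so the exact exponent is
\[
\kappa=\frac{a^2-v_*^2}{2a}.
\]
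For $r=0.1$, $0.3$ and $0.45$, it is about $0.99$, $0.42$ and $0.10$.

Too few bins can destroy all the information. Under any binning, two of the points $0,1/L,\dots,1$ share a label, say $s<t$. By symmetry assume $s+t\ge1$, and put $\theta=1/(s+t)$. Then
\[
\mu=\theta\delta_s+(1-\theta)\delta_0,\qquad \nu=\theta\delta_t+(1-\theta)\delta_0
\]
have the same label distribution, and
\[
\wass(\mu,\mu_0)=\wass(\nu,\nu_0)=\frac s{s+t}\le\frac{L-1}{2L-1}.
\]
Hence $I_L=0$ whenever $2L-1\le1/\Delta$, so the bound $D/\Delta$ in Theorem \ref{thm:rnd} is sharp up to a factor of two. For example, no twenty bins separate the balls when $r=0.49$, although one randomized bit does.

\section{Conclusions and Discussions}\label{sec:conc}

Under Wasserstein ambiguity, deterministic bins lose an exponentially small amount for fixed training data and an amount $C/L$ for continuous nominal distributions. Randomizing the labels improves both. Three cases remain open. The first is the exact exponent when strict complementarity fails. The second is the transition between Corollary \ref{cor} and Theorem \ref{thm:emp}, when $L$ is comparable to $n$. The third is the extension of Theorem \ref{thm:cont} to densities with unbounded support.

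\section{Appendix}

\begin{proof}[Proof of Lemma \ref{lem:dual}]
For a bounded Borel score $S$, let
\[
J(S)=1+\inf_\nu\nu S-\sup_\mu\mu e^S.
\]
Recall that $\KL(\nu\|\mu)=\sup_S\{1+\nu S-\mu e^S\}$, where continuous $S$ suffice. The balls are convex and weakly compact, so the minimax theorem gives $I=\sup_SJ(S)$.

Similarly, $I(B)$ is the supremum of $J(S)$ over scores constant on the bins. Here we discard empty bins and apply the minimax theorem to the closures of the two convex sets of label distributions. Taking closures does not change the infimum of $\KL$, because $\KL$ is convex and is finite at relative interior points. Finiteness holds because $r_1>0$, so at such points every bin has positive pre-change probability.

We use Wasserstein duality \cite[Theorem 1]{gao}: for bounded Borel $\phi$,
\[
\sup_\mu\mu\phi=\inf_{\lambda\ge0}\{\lambda r_1+\mu_0\phi^\lambda\},
\]
where $\phi^\lambda(x)=\sup_\xi\{\phi(\xi)-\lambda|\xi-x|\}$ is the least $\lambda$-Lipschitz majorant of $\phi$. Apply this to $e^S$, and to $-S$ for the other ball. It shows that $J(S)$ is the supremum of $V$ over certificates with $f\le S\le\log g$. Such a certificate is pierced by the values of $S$. Conversely, if a finite set $A$ pierces a certificate, then rounding $f$ up to $A$ gives such a score. This proves the formulas for $I$ and $I_L$ as suprema.

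Now let $V\ge0$ and $M=\max g$. Since $r_1<D$,
\[
\frac{r_1M}D\le\mu_0g+\lambda_1r_1+\lambda_2r_2\le1+\nu_0f\le1+\log M.
\]
This bounds $M$, then both slopes, and then $f$, because $\nu_0f\ge-1$. The Arzel\`a-Ascoli theorem gives compactness, so the value $I$ is attained.

Finally we justify the delay formulas of Section \ref{sec:setup}. If $J(S)>0$, then $S'=S-\log\sup_\mu\mu e^S$ satisfies $\mu e^{S'}\le1$ and $\nu S'\ge J(S)$ throughout the balls. The CUSUM test with increments $S'$ and threshold $\log\gamma$ is feasible by Ville's inequality and \cite[Theorem 2]{lorden}. By Wald's identity its delay is at most $(\log\gamma+\sup S')/J(S)$. The converse is Lorden's lower bound $(1-o(1))\log\gamma/\KL$ \cite[Theorem 3]{lorden}, applied to a nearly minimizing pair.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:pivot}]
For any certificate $(F,G,\Lambda_1,\Lambda_2)$ of value $V$,
\begin{equation}\label{eq:loss}
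\begin{aligned}
I-V={}&[I-1-\tilde\nu F+\tilde\mu e^F]+\tilde\mu(G-e^F)\\
&+\int[\Lambda_1|x-z|-G(z)+G(x)]\,d\pi_1\\
&+\int[\Lambda_2|x-z|-F(x)+F(z)]\,d\pi_2\\
&+\sum_{k=1}^2\Lambda_k\Big(r_k-\int|x-z|\,d\pi_k\Big).
\end{aligned}
\end{equation}
Every term is nonnegative, so every term vanishes for an optimal certificate. The first line gives $d\tilde\nu/d\tilde\mu=e^f=g$ almost surely. If a slope were zero, this ratio would be constant, and the disjoint balls would share the point $\tilde\mu=\tilde\nu$. The last line then shows that arcs of both kinds exist. By continuity, the middle lines give the equalities on arcs.

Let $z\in K$ and $t=|x-z|>0$. The equality in \eqref{eq:up} implies
\[
g(z)-\lambda_1t\ge e^{f(x)}\ge g(z)e^{-\lambda_2t}>g(z)(1-\lambda_2t),
\]
so $g(z)>\lambda_1/\lambda_2$. The equality in \eqref{eq:down} implies
\[
g(z)+\lambda_1t\ge e^{f(x)}=g(z)e^{\lambda_2t}>g(z)(1+\lambda_2t),
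\]
so $g(z)<\lambda_1/\lambda_2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:emp}]
{\it Converse.} Consider a sequence of certificates $(F,G,\Lambda_1,\Lambda_2)$ with values at least $I-\eps$, where $0<\eps\to0$, pierced by sets $A$. We claim that
\begin{equation}\label{eq:count}
\liminf\frac{|A|}{\log(1/\eps)}\ge\frac1\kappa.
\end{equation}
By Lemma \ref{lem:dual} we may assume that they converge to an optimal certificate, with pivot $v_*$. The couplings have finite support. So \eqref{eq:loss} shows that $\log G-F=O(\eps)$ on $\supp\tilde\mu$, and that each integrand in its middle lines is $O(\eps)$ on the corresponding arcs.

Fix $v\in\cV$, a support point $z$ with this value, and an arc ending at $z$. Let $\xi_t$ be the point at distance $t$ from $z$ on the segment joining the ends of the arc. If $v<v_*$, the arc is a $2$-arc. The Lipschitz bound for $F$ from its start and that for $G$ from $z$ give
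\begin{align*}
F(\xi_t)&\ge F(z)+\Lambda_2t-O(\eps),\\
\log G(\xi_t)&\le F(z)+\Lambda_1t/G(z)+O(\eps).
\end{align*}
If $v>v_*$, the arc is a $1$-arc. Exchanging the two ends gives
\begin{align*}
F(\xi_t)&\ge F(z)-\Lambda_2t,\\
\log G(\xi_t)&\le F(z)-\Lambda_1t/G(z)+O(\eps).
\end{align*}
In both cases the ratio of the larger slope to the smaller tends to $e^{|v-v_*|}$.

Fix $\eta>0$ and put $q_v=e^{(1+\eta)|v-v_*|}$. The set $A$ meets $[F(\xi_t),\log G(\xi_t)]$ for every $t$. Hence there are constants $M,u_0>0$ such that, eventually, for every $u\in[M\eps,u_0]$, some level has distance in $[u,q_vu)$ from $F(z)$. Taking $u=M\eps q_v^k$ yields
\[
\frac{\log(1/\eps)}{(1+\eta)|v-v_*|}-O(1)
\]
distinct levels within $q_vu_0$ of $F(z)$. Since $F(z)\to v$, these groups of levels are disjoint for different $v$ if $u_0$ is small. Summing over $v$ and letting $\eta\to0$ proves \eqref{eq:count}.

If $I_L=I$ for some $L$, we could keep $|A|\le L$ as $\eps\to0$, contradicting \eqref{eq:count}. So $I_L<I$. Taking $\eps=2(I-I_L)$, which tends to zero, gives the lower bound on the loss.

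{\it Construction.} Take an optimal certificate and set
\begin{align*}
\underline f(\xi)&=\max_j\{f(y_j)-\lambda_2|\xi-y_j|\},\\
\bar g(\xi)&=\min_i\{g(x_i)+\lambda_1|\xi-x_i|\}.
\end{align*}
Then $\underline f\le f$ with equality at each $y_j$, and $\bar g\ge g$ with equality at each $x_i$. Thus $(\underline f-\eps,\bar g,\lambda_1,\lambda_2)$ is a certificate of value $I-\eps$.

Given $\xi$, choose the first indices $i,j$ attaining these extrema. Put $c=|x_i-y_j|$ and $t=\min(|\xi-x_i|,c)$. By the triangle inequality,
\begin{equation}\label{eq:ab}
\begin{aligned}
\underline f(\xi)&\le a(t):=f(y_j)-\lambda_2(c-t),\\
\log\bar g(\xi)&\ge b(t):=\log(g(x_i)+\lambda_1t).
\end{aligned}
\end{equation}
It suffices to meet all intervals $[a(t)-\eps,b(t)]$, $0\le t\le c$, for the finitely many pairs $(i,j)$. We have
\[
a(0)\le f(x_i)\le b(0),\qquad a(c)\le\log g(y_j)\le b(c).
\]
Since $b-a$ is strictly concave, it can vanish only at an endpoint, and then the corresponding training point lies in $K$. Let $\cV'$ be the finite set of values of $a$ at such endpoints.

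If $a(0)=b(0)=v$, strict concavity gives $b'(0)/a'(0)=e^{v_*-v}>1$. If $a(c)=b(c)=v$, it gives $a'(c)/b'(c)=e^{v-v_*}>1$. Fix $\eta\in(0,1)$ and now put $q_v=e^{(1-\eta)|v-v_*|}$. For $t$ in a neighborhood of such an endpoint, independent of $\eps$, the interval contains, respectively,
\[
[v+u-\eps,\,v+q_vu]\quad\text{or}\quad[v-q_vu-\eps,\,v-u]
\]
for some $u\in[0,1]$. All of these are met by the levels $v$ and
\[
v+\operatorname{sign}(v_*-v)\,\eps q_v^k,\qquad 0\le k\le\Big\lceil\frac{\log(1/\eps)}{\log q_v}\Big\rceil.
\]
For the remaining $t$, the length $b(t)-a(t)$ is bounded below, and a finite grid independent of $\eps$ suffices. The total number of levels is at most
\[
\frac{\log(1/\eps)}{1-\eta}\sum_{v\in\cV'}\frac1{|v-v_*|}+O(1).
\]
The set $\cV'$ is nonempty by \eqref{eq:count}. Letting $\eta\to0$ gives the upper bound with $1/\kappa'=\sum_{v\in\cV'}|v-v_*|^{-1}$.

Under strict complementarity, mix a certificate attaining \eqref{eq:kappa} with a strictly complementary one, giving the latter a small positive weight. By convexity the mixture is optimal and strictly complementary, so its set $\cV'$ lies in $\cV$. As the weight tends to zero, its pivot tends to the minimizer in \eqref{eq:kappa}. Hence the upper bound holds with $\kappa'=\kappa$.
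\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:dens}]
Call $x$ {\it regular} if it is interior to $\cX$ and both $f$ and $g$ are differentiable there. Almost every point is regular. At a regular point of $K$, the function $g-e^f$ has a minimum, so $\nabla g=e^f\nabla f$. Therefore
\begin{equation}\label{eq:slack}
|\nabla g|<\lambda_1\ \text{on }K_-,\qquad|\nabla f|<\lambda_2\ \text{on }K_+
\end{equation}
at regular points. Along the segment of a $1$-arc, $g$ has slope exactly $\lambda_1$. So no $1$-arc starts at a regular point of $K_-$, and by Lemma \ref{lem:pivot} none ends in $K_-$. Hence $\tilde\mu=\mu_0$ on $K_-$. In the same way, $\tilde\nu=\nu_0$ on $K_+$. This gives $\tilde p$.

No arc of either kind starts or ends at a regular point where both inequalities in \eqref{eq:slack} hold. On that set $\tilde\mu=\mu_0$ and $\tilde\nu=\nu_0$, so
\begin{equation}\label{eq:still}
p_2=gp_1\ \text{a.e. on }K\cap\{|\nabla g|<\lambda_1,\ |\nabla f|<\lambda_2\}.
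\end{equation}

Suppose that $x\in K_-$ is a limit of points $x_k\in\cX\setminus K$. Since $\mu_0$ has full support and $\supp\tilde\mu\subset K$, each $x_k$ starts a $1$-arc, ending at some $z_k\in K_+$. A subsequential limit $(x,z)$ lies in $\supp\pi_1$ and has $f(z)\ge v_*>f(x)$. It is a $1$-arc starting at $x$, so $x$ is not regular. Thus all regular points of $K_-$ lie in $U_-$. The same argument with $2$-arcs treats $K_+$.

By Lemma \ref{lem:pivot}, optimal certificates agree on $\supp\tilde\mu$, which contains $U$. A positive mass is carried by $2$-arcs into $K_-$, where $\tilde\nu$ is absolutely continuous. So some $2$-arc ends in $U_-$. The slope of $f$ along the final part of its segment determines $\lambda_2$, and shows that $f$ is not locally constant on $U$. Likewise, a $1$-arc ending in $U_+$ determines $\lambda_1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:cont}]
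Let $R$ be a compact interval whose interior contains the ranges of $f$ and $\log g$. The converse uses the coarea formula and lower semicontinuity of perimeter, as in the theory of phase transitions \cite{modica}. The construction uses Bennett's companding \cite{bennett}.

{\it Converse.} For each $L$, take a certificate $(F,G,\Lambda_1,\Lambda_2)$ with value $V\ge I_L-L^{-2}$, pierced by at most $L$ levels. Pass to a subsequence along which $L(I-I_L)$ tends to its lower limit and the certificates converge. Their limit is optimal. By Lemma \ref{lem:dens}, $\Lambda_k\to\lambda_k$, and $F$ and $\log G$ tend to $f$ uniformly on $U$. From \eqref{eq:loss},
\begin{equation}\label{eq:gap}
I-V\ge(1-o(1))\int_U(\log G-F)\,\tilde p\,dx.
\end{equation}

Fix $\delta>0$ and add $\lceil\delta L\rceil+1$ equally spaced levels that span $R$. The levels now cut $R$ into at most $(1+\delta)L+1$ gaps, each of length $O(1/L)$. Write $v^\downarrow$ and $v^\uparrow$ for $v$ rounded down and up to a level. Away from the levels, put
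\[
h(v)=v^\uparrow-v^\downarrow,\qquad\theta(v)=(v-v^\downarrow)/h(v).
\]
Piercing means that $F^\uparrow\le(\log G)^\downarrow$, so
\[
\log G-F\ge(F^\uparrow-F)+(\log G-(\log G)^\downarrow).
\]
Multiply the first term by $|\nabla F|/\Lambda_2\le1$ and the second by $G|\nabla\log G|/\Lambda_1\le1$. By the coarea formula, the integral in \eqref{eq:gap} is at least
\begin{equation}\label{eq:coarea}
\int_Rh\Big[(1-\theta)\frac{P_F(v)}{\Lambda_2}+\theta\,\frac{e^vP_{\log G}(v)}{\Lambda_1}\Big]dv,
\end{equation}
where $P_F(v)$ is the perimeter of $\{F>v\}$ in $U$ with weight $\tilde p$. Note that $P_f=P$ almost everywhere.

Perimeter with a positive continuous weight on an open set is lower semicontinuous under $L^1$ convergence of sets \cite{afp}. Hence $\liminf P_F(v)\ge P(v)$ for almost every $v$. By dominated convergence, $(P-P_F)^+\to0$ in $L^1(R)$, and the same holds for $P_{\log G}$. Since $Lh$ is bounded, we may replace both perimeters in the lower bound \eqref{eq:coarea} by $P$, and $\Lambda_k$ by $\lambda_k$, at a cost $o(1/L)$.

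The functions $Lh(\theta-\frac12)$ are bounded and have mean zero on each gap, and the gaps shrink. Their integrals against any fixed integrable function therefore tend to zero. So we may also replace $\theta$ by $\frac12$. What remains is
\[
\int_Rhw\,dv\ge\frac{(\int\sqrt w\,dv)^2}{\int_Rh^{-1}dv}\ge\frac C{(1+\delta)L+1}
\]
by the Cauchy-Schwarz inequality. Letting $\delta\to0$ gives $\liminf L(I-I_L)\ge C$.

{\it Construction.} Let $\rho$ be a positive continuous probability density on $R$, with distribution function $\psi$. Put $N=L-2$ and let $\omega$ be uniform on $[0,1)$. As levels take $v_*$ and all $v\in R$ with $N\psi(v)-\omega\in\mathbb Z$. There are at most $L$ of them.

Let $S(x)$ be the least level in $[f(x),\log g(x)]$, if there is one. Otherwise, for large $N$, the interval lies between two consecutive levels, and $S(x)$ is the one nearer to $v_*$. Then
\begin{gather}
\min(f,v_*)\le S\le\max(\log g,v_*),\label{eq:side}\\
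f-O(1/N)\le S\le\log g+O(1/N).\label{eq:near}
\end{gather}
Define
\begin{align*}
F(x)&=\inf_\xi\{S(\xi)+\lambda_2|\xi-x|\},\\
G(x)&=\sup_\xi\{e^{S(\xi)}-\lambda_1|\xi-x|\}.
\end{align*}
The levels pierce the certificate $(F,G,\lambda_1,\lambda_2)$, so
\[
I-I_L\le\E\int_\cX Z\,dx,\quad Z=(G-g)p_1+(f-F)p_2.
\]
By \eqref{eq:near}, $NZ$ is bounded above uniformly. By the reverse Fatou lemma it suffices to bound $\limsup N\E Z(x)$ for almost every $x$. Lemma \ref{lem:dens} leaves three cases.

{\it Case 1: $x\in K$ and $f(x)=v_*$.} By \eqref{eq:side}, $F\ge\min(f,v_*)$ and $G\le\max(g,e^{v_*})$ everywhere. Hence $Z(x)\le0$.

{\it Case 2: $x\notin K$.} Points with $e^S>g$ satisfy $f<v_*$ and $\log g-f=O(1/N)$. So they approach the compact set $K\cap\{f\le v_*\}$, uniformly in $\omega$. By \eqref{eq:up}, the maximum of $g(\xi)-\lambda_1|\xi-x|$ over this set is strictly less than $g(x)$. Together with \eqref{eq:near}, this gives $G(x)\le g(x)$ for large $N$. In the same way, \eqref{eq:down} gives $F(x)\ge f(x)$. Again $Z(x)\le0$.

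{\it Case 3: $x$ is a regular point of $U$.} Evaluate all functions at $x$ and put
\[
\alpha=\frac{|\nabla f|}{\lambda_2},\qquad\beta=\frac{|\nabla g|}{\lambda_1},\qquad h=\frac1{N\rho(f)}.
\]
The fractional part $\theta$ of $N\psi(f)-\omega$ is uniform on $[0,1)$. The levels near $f(x)$ are $f(x)+(k-\theta)h+o(h)$, $k\in\mathbb Z$. Near $x$, the score $S$ is $f$ rounded up if $x\in U_-$ and rounded down if $x\in U_+$. We claim that for fixed $\theta\in(0,1)$,
\begin{align}
S-F&\le h\,(1-\theta/\alpha)^++o(h),\label{eq:ramp1}\\
G-e^S&\le gh\,(1-(1-\theta)/\beta)^++o(h),\label{eq:ramp2}
\end{align}
where the positive parts are zero if $\nabla f=0$.

Suppose first that $\alpha<1$. The function $f(\xi)-f(x)+\lambda_2|\xi-x|$ is nondecreasing along rays from $x$, and near $x$ it is at least a positive multiple of $|\xi-x|$. By \eqref{eq:near}, only points within $O(h)$ of $x$ matter in the infimum defining $F(x)$. There $f$ is affine up to $o(h)$. Lowering $S$ by $k\ge1$ levels gains $kh$ and costs at least $(k-1+\theta)h/\alpha$, up to $o(h)$; if $\alpha=0$, it is impossible for large $N$. The net gain is largest for $k=1$, which gives \eqref{eq:ramp1}. If $\beta<1$, the same argument applies to $G$. Raising $S$ by $k$ levels gains $gkh$ and costs at least $g(k-\theta)h/\beta$, which gives \eqref{eq:ramp2}.

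If $\alpha=1$, then $x\in U_-$ by \eqref{eq:slack}. As in Case 1, $F\ge f=S-(1-\theta)h+o(h)$, which is \eqref{eq:ramp1}. If $\beta=1$, then $x\in U_+$ and $G\le g=e^S+g\theta h+o(h)$, which is \eqref{eq:ramp2}. This proves the claim.

Now average over $\theta$, again using the reverse Fatou lemma. The two positive parts have means $\alpha/2$ and $\beta/2$. The mean of $S-f$ is $\sigma h/2+o(h)$, where $\sigma=1$ on $U_-$ and $\sigma=-1$ on $U_+$. Therefore
\[
\E Z\le\frac h2\big[gp_1\beta+p_2\alpha+\sigma(gp_1-p_2)\big]+o(h).
\]
The bracket equals $\tilde p(\alpha+\beta)$ almost everywhere. If $\alpha,\beta<1$, this follows from \eqref{eq:still}. If $\alpha=1$, use $\sigma=1$ and $\tilde p=gp_1$. If $\beta=1$, use $\sigma=-1$ and $\tilde p=p_2$.

Combining the cases and applying the coarea formula,
\[
\limsup L(I-I_L)\le\int_U\frac{\tilde p(\alpha+\beta)}{2\rho(f)}dx=\int_R\frac w\rho\,dv.
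\]
Choose continuous $w_\delta\ge0$ with $\|w-w_\delta\|_1\le\delta$, and take $\rho$ proportional to $\sqrt{w_\delta+\delta}$. The last integral is at most
\[
\Big(\int_R\sqrt{w_\delta+\delta}\,dv\Big)\Big(\int_R\sqrt{w_\delta}\,dv+\sqrt\delta\Big),
\]
which tends to $C$ as $\delta\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rnd}]
By Kantorovich duality there is a $1$-Lipschitz $\phi:\cX\to[0,D]$ with $\nu\phi-\mu\phi\ge\Delta$ throughout the balls. Rounding $\phi$ to the midpoints of $L$ equal subintervals leaves a mean difference of at least $\Delta-D/L$. A random bit with mean $\phi/D$ has mean difference at least $\Delta/D$. Pinsker's inequality gives both positivity claims.

For a random score $S$ that is a function of the label, the variational formula for $\KL$ bounds the binned information below by
\[
1+\inf_\nu\nu\,\E[S\mid\cdot\,]-\sup_\mu\mu\,\E[e^S\mid\cdot\,].
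\]
Round $f$ without bias to its two neighbors among $L$ levels of spacing $h=(\osc f)/(L-1)$, and subtract $h^2/8$. Then $\E[S\mid\cdot\,]=f-h^2/8$, and Hoeffding's lemma gives $\E[e^S\mid\cdot\,]\le e^f\le g$. The bound is thus at least $I-h^2/8$.

In the empirical case, use $i,j,t,c$ from \eqref{eq:ab}. Given $\xi$, let $S=f(y_j)$ with probability $t/c$ and $S=f(x_i)$ otherwise. This uses at most $n$ labels. Both $a$ and $e^b$ are affine in $t$, and the two values of $S$ lie in $[a(c),b(c)]$ and $[a(0),b(0)]$. Hence
\[
\E[S\mid\xi]\ge a(t)\ge\underline f(\xi),\qquad\E[e^S\mid\xi]\le e^{b(t)}\le\bar g(\xi).
\]
The certificate $(\underline f,\bar g,\lambda_1,\lambda_2)$ has value $I$, so $I_n^{\rm rnd}\ge I$. The reverse inequality is data processing.
\end{proof}

\end{document}
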